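\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\f}{\boldsymbol{f}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\I}{\Rightarrow}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\ts}[1]{\widehat{#1}}

\begin{document}

\title{Limits of compressing attribute implications\\ by systems of isotone Galois connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
When attribute implications are parameterized by a monoid of isotone Galois connections, one rule may stand for exponentially many ordinary rules. We ask whether a well-chosen parameterization always gives a short description of the ordinary dependencies in a table, without changing the dependencies or adding attributes. One rule always suffices, so we count the rules together with the generators of the monoid. For every finite lattice of $q\ge2$ degrees, every $\varepsilon>0$, and all large $n$, there are tables with $n$ attributes and $O(n)$ objects for which this count is at least $q^{(1-\varepsilon)n}$ under every parameterization. The base $q$ is optimal. For random two-valued $n\times n$ tables of fixed density $p\in(0,1)$, the least count is $n^{(1+o(1))\log_{1/p}n}$ with high probability, with or without parameterizations. In contrast, two-valued tables with $m$ objects in which only one attribute can be inferred have descriptions of size at most $n^{2\sqrt m+1}$.
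\end{abstract}

\section{Introduction}

If-then rules are a standard way to summarize object-attribute data, but the summary can be much longer than the data. The Guigues--Duquenne base~\cite{GD} has the fewest rules among all complete sets of attribute implications, and it can still be exponential in the size of the table, see Kuznetsov~\cite{Kuz} and, for Horn formulas, Kautz, Kearns, and Selman~\cite{KKS}.

Vychodil~\cite{Vy} proposed a general semantics of fuzzy attribute implications which extends the approach by linguistic hedges~\cite{BV}. Its parameter is a monoid of isotone Galois connections $\langle\f,\g\rangle$, and a rule $A\I B$ stands for all the rules $\f(A)\I\f(B)$. In the examples of~\cite{Vy}, the number of rules needed for one table varies considerably with the monoid. The mechanism is strong enough to defeat the classic lower bound: Kuznetsov's exponential base is generated from one rule by two connections.

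This suggests a question. \emph{Does every table admit a parameterization under which its dependencies have a short description?} We require that the description entail exactly the rules which are true in the table in the ordinary sense. We show that one rule is always enough, and so we measure a description by the number of its rules plus the number of generators of its monoid. The generated monoid may be arbitrarily large. A direct counting argument cannot give a negative answer, because a table with $n$ attributes and $O(n)$ objects takes $O(n^2)$ bits, as does a single connection.

Our main result, Theorem~\ref{th:worst}, is that the answer is negative, with the optimal exponential rate. Over any finite lattice of $q\ge2$ degrees, there are tables with $n$ attributes and $O(n)$ objects whose descriptions all have size at least $q^{(1-\varepsilon)n}$. The constant in $O(n)$ depends on the lattice and on $\varepsilon$. For comparison, one rule for each fuzzy set of attributes makes $q^n$ rules. Theorem~\ref{th:random} treats typical data: for random square two-valued tables of fixed density, parameterizations do not improve the leading term of the exponent. Theorem~\ref{th:sqrt} is positive. It gives subexponential descriptions of all two-valued tables with $O(n)$ objects in which only one attribute can be inferred, whether or not they have any symmetry. So a lack of symmetries is not enough to make a table hard.

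The closest earlier lower bounds are those of~\cite{KKS,Kuz}, which concern the trivial parameterization. Rudolph~\cite{Ru} compares the succinctness of tables and implications, including implications with auxiliary attributes. These represent any two-valued table in polynomial size, so it matters that we keep the attributes fixed, as in~\cite{Vy}. Symmetries are used to abbreviate sets of implications in attribute exploration~\cite{GO}. Minimal bases for a \emph{given} hedge are studied in~\cite{BV,VyMin,VyWit}, and parameterized closure operators in~\cite{VyClo}. For random tables, Kahn and Bazin~\cite{KB} give quasi-polynomial estimates for the base of proper premises. Our descriptions are analogous to ascending endomorphic presentations of groups~\cite{Ba}. We know of no earlier lower bound which holds for all parameterizations.

Two ideas in our proofs come from elsewhere. One is the greedy choice of a small fingerprint, due to Kleitman and Winston~\cite{KW}. The other is the gap in distances between solutions of random formulas~\cite{AR,MMZ}, used as an obstacle to procedures that make small steps, cf.~\cite{Ga}.

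Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:desc} introduces descriptions and proves the upper bounds. Sections~\ref{sec:random} and~\ref{sec:worst} treat random data and the worst case, and Section~\ref{sec:ex} contains examples.

\section{Preliminaries}\label{sec:prel}

\subsection{Contexts and Fuzzy Attribute Implications}

Throughout, $\mathbf L$ is a finite lattice with $q\ge2$ elements and $Y$ is a set of $n$ attributes. Residuated operations on $\mathbf L$ play no role here. The maps $Y\to L$ are called \emph{$\mathbf L$-sets}, and $\subseteq,\cap,\cup$ are defined componentwise. The constant $\mathbf L$-sets with values $0$ and $1$ are denoted $0_Y$ and $1_Y$, and $\{y\}$ has value $1$ at $y$ and $0$ elsewhere. In the \emph{two-valued} case $q=2$, we identify $\mathbf L$-sets with subsets of $Y$.

An \emph{$\mathbf L$-context} (a table) $I$ consists of finitely many objects $x$ and their \emph{rows} $I_x\in L^Y$. Put
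\[
\cl M=\textstyle\bigcap\{I_x;\ M\subseteq I_x\},
\]
the empty intersection being $1_Y$. We call $M$ an \emph{intent} if $M=\cl M$ and a \emph{non-intent} otherwise. A \emph{rule} (a fuzzy attribute implication) is an expression $A\I B$ with $A,B\in L^Y$. An $\mathbf L$-set $M$ \emph{violates} it if $A\subseteq M$ and $B\nsubseteq M$. The rule is \emph{true} in $I$ if no intent violates it, i.e., if $B\subseteq\cl A$.

\subsection{Parameterizations}

An \emph{isotone Galois connection}, shortly a \emph{connection}, is a pair $\langle\f,\g\rangle$ of operators on $L^Y$ such that
\[
\f(A)\subseteq M\quad\text{iff}\quad A\subseteq\g(M).
\]
The lower adjoints $\f$ are exactly the operators which preserve all unions. We write $\f(y)$ for $\f(\{y\})$. A \emph{parameterization}~\cite{Vy} is a monoid $\mathbf S$ of connections under composition. An $\mathbf L$-set $M$ is an \emph{$\mathbf S$-model} of a set $\Sigma$ of rules if $\f(A)\subseteq M$ implies $\f(B)\subseteq M$ for all $A\I B\in\Sigma$ and all $\langle\f,\g\rangle$ in $\mathbf S$. Equivalently, no $\g(M)$ violates a rule in $\Sigma$.

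\subsection{Standard Estimates}

Let $H$ be the binary entropy function. For $\delta\le1/2$, an $N$-element set has at most $2^{H(\delta)N}$ subsets of size at most $\delta N$. A binomial random variable $Z$ with mean $E$ satisfies the Chernoff bounds
\[
\Pr(Z\le E/2)\le\exp(-E/8),\qquad \Pr(Z\ge x)\le(\mathrm eE/x)^x\quad(x\ge E).
\]
By Tur\'an's theorem, a loopless digraph with $N$ vertices and out-degrees at most $d$ has an independent set of size at least $N/(2d+1)$.

\section{Descriptions of Data by Rules and Connections}\label{sec:desc}

We now make the question precise and show what parameterizations can achieve.

\begin{definition}
Let $\Gamma$ be a set of connections, $\mathbf S$ the parameterization generated by $\Gamma$, and $\Sigma$ a set of rules. The pair $\langle\Gamma,\Sigma\rangle$ is a \emph{description} of $I$ if the $\mathbf S$-models of $\Sigma$ are exactly the intents of $I$. Its \emph{size} is $|\Gamma|+|\Sigma|$. We denote by $\sigma(I)$ the least size of a description, and by $\beta(I)$ the least size of a description with $\Gamma=\emptyset$.
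\end{definition}

\begin{remark}
In the terminology of~\cite{Vy}, $\langle\Gamma,\Sigma\rangle$ is a description iff $\mathbf S$ does not change the set of rules true in $I$ and $\Sigma$ is $\mathbf S$-complete in $I$. The number $\beta(I)$ is the size of the Guigues--Duquenne base. The rules $M\I\cl M$ show that $\sigma(I)\le\beta(I)\le q^n$.
\end{remark}

Call $\langle\f,\g\rangle$ \emph{admissible} if $\g$ maps intents to intents. In that case $\g(\cl{\f(A)})$ is an intent containing $A$, and therefore
\begin{equation}\label{eq:cont}
\f(\cl A)\subseteq\cl{\f(A)}.
\end{equation}

\begin{lemma}\label{le:path}
The pair $\langle\Gamma,\Sigma\rangle$ is a description of $I$ iff the following conditions hold:
\begin{enumerate}
\item[(i)] all connections in $\Gamma$ are admissible and all rules in $\Sigma$ are true in $I$;
\item[(ii)] every non-intent $M_0$ starts a sequence $M_0,\dots,M_j$ of non-intents such that each $M_{i+1}$ is the image of $M_i$ under an upper adjoint from $\Gamma$, and $M_j$ violates a rule in $\Sigma$.
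\end{enumerate}
\end{lemma}
\begin{proof}
The $\mathbf S$-models violate no rule in $\Sigma$, and they are closed under the upper adjoints because $\mathbf S$ is closed under composition. Hence a description satisfies (i). If (i) holds, then every intent is an $\mathbf S$-model, and a sequence of images which reaches an intent never reaches a violation. Condition (ii) then says exactly that no non-intent is an $\mathbf S$-model.
\end{proof}

The next assertion explains why the generators must be counted.

\begin{theorem}\label{th:one}
Every $\mathbf L$-context has a description with a single rule.
\end{theorem}
\begin{proof}
Put $O=\cl{0_Y}$. If every $M\supseteq O$ is an intent, take $\Gamma=\emptyset$ and the rule $0_Y\I O$. Otherwise, fix a non-intent $N\supseteq O$ and take the rule $N\I\cl N$. For each non-intent $P$, put
\[
\f_P(A)=\begin{cases}0_Y,&A\subseteq O,\\ P,&A\subseteq N,\ A\nsubseteq O,\\ \cl P,&A\nsubseteq N,\end{cases}
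\qquad
\g_P(M)=\begin{cases}1_Y,&\cl P\subseteq M,\\ N,&P\subseteq M,\ \cl P\nsubseteq M,\\ O,&P\nsubseteq M.\end{cases}
\]
Checking the three cases for $A$ shows that this is a connection. It is admissible, since the middle case of $\g_P$ never applies to an intent. As $\g_P(P)=N$ violates the rule, Lemma~\ref{le:path} applies.
\end{proof}

For tables with a single decision attribute, the saving can be large even when the generators are counted.

\begin{theorem}\label{th:sqrt}
Let $I$ be a two-valued context with $m\ge1$ objects and with an attribute $z$ such that $\cl M\subseteq M\cup\{z\}$ for all $M$. Then $\sigma(I)\le n^{2\sqrt m+1}$.
\end{theorem}
\begin{proof}
Put $W=Y\setminus\{z\}$ and call the sets $W\setminus I_x$ with $z\notin I_x$ \emph{edges}. The non-intents are the \emph{transversals}, i.e., the subsets of $W$ which meet all edges.

Let $v\in W$, and let $D\subseteq W$ be a set of size at most $2\sqrt m$ which meets all edges containing $v$. Define a lower adjoint by $\f_{v,D}(v)=D$ and $\f_{v,D}(y)=\{y\}$ for $y\ne v$. It maps transversals to transversals. If $\g_{v,D}(M)$ is a transversal, then $z\notin M$ and $M$ contains the transversal $\f_{v,D}(\g_{v,D}(M))$. Hence the connection is admissible. Let $\Gamma$ consist of all these connections.

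Given a transversal $P$, start with $K=\emptyset$ and $U=W$ and go through $W$ in a fixed order. Whenever the current element lies in at least $\sqrt m$ edges disjoint from $K$, add it to $K$ if it is in $P$, and delete it from $U$ otherwise. In the end, $K\subseteq P\subseteq U$ and $|K|\le\sqrt m$. The run can be reconstructed from the final $K$, so at most $n^{\sqrt m}$ sets $U$ arise. Let $\Sigma$ consist of the corresponding true rules $U\I\{z\}$.

Each $v\in U\setminus P$ lies in fewer than $\sqrt m$ edges disjoint from $K$. Adding to $K$ one element of $P$ from each of them gives $D\subseteq P$ with $\f_{v,D}$ in $\Gamma$. The composition of these operators, one for each $v\in U\setminus P$, maps $U$ into $P$ and fixes $\{z\}$. So $P$ is not an $\mathbf S$-model, and $\langle\Gamma,\Sigma\rangle$ is a description. Its size is at most $(n-1)n^{2\sqrt m}+n^{\sqrt m}$.
\end{proof}

\section{Descriptions of Random Data}\label{sec:random}

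In this section, $p\in(0,1)$ is fixed and $I$ is a two-valued context with $n$ objects and $n$ attributes whose entries are independently equal to $1$ with probability $p$. Put $\lambda=\log_{1/p}n$. For a fixed $\varepsilon\in(0,1/8)$, put
\[
s=\lceil1/\varepsilon\rceil,\qquad \ell=\lceil(1+\varepsilon)\lambda\rceil,\qquad r=\lceil\lambda^3\rceil.
\]
A \emph{frame} consists of distinct attributes $y_1,\dots,y_r$ and pairwise disjoint non-empty sets $D_1,\dots,D_r\subseteq Y$ of size at most $s$. An object $x$ is \emph{accidental} for the frame if there is an intersection $M$ of the rows of at most $3\lambda$ objects other than $x$ such that, for every $i$, we have $y_i\in M$ iff $D_i\subseteq I_x$.

\begin{lemma}\label{le:typical}
With probability tending to $1$, the following hold:
\begin{enumerate}
\item[(i)] if $|A|\le(1-\varepsilon)\lambda$ and $y\notin A$, then at least $r$ objects have all of $A$ but not $y$; in particular, $A$ is an intent;
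\item[(ii)] every intent is an intersection of at most $3\lambda$ rows;
\item[(iii)] at least half of the $\ell$-element sets are non-intents;
\item[(iv)] every frame has fewer than $r$ accidental objects.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The expected number of such objects is at least $(1-p)n^\varepsilon$. Apply the Chernoff bound to the $n^{O(\lambda)}$ choices of $A$ and $y$.

(ii) Put $k=\lfloor3\lambda\rfloor+1$. An irredundant intersection of at least $k$ rows yields, after reordering, a $k\times k$ submatrix with zeros exactly on the diagonal. This has probability at most $(n^2p^{k-1})^k=o(1)$.

(iii) An $\ell$-element set lies in some row with probability at most $np^\ell\le n^{-\varepsilon}$. Apply Markov's inequality.

(iv) Given $r$ accidental objects, draw arcs from each of them to the objects used in its set $M$. By Tur\'an's theorem, there is a set $J$ of $j=\lceil r/(6\lambda+1)\rceil$ accidental objects which use only objects outside $J$. Fix a frame, a set $J$, and the rows outside $J$. There are at most $(n+1)^{3\lambda}$ candidates for $M$. The events $D_i\subseteq I_x$, for $x\in J$ and $i\le r$, are independent. Each has a prescribed outcome with probability at most $\kappa=\max(p,1-p^s)<1$. Hence (iv) fails with probability at most
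\[
(n+1)^{(s+1)r}\,n^j\,\bigl((n+1)^{3\lambda}\kappa^r\bigr)^j=2^{O(\lambda^4)-\Omega(\lambda^5)}=o(1).\qedhere
\]
\end{proof}

Let $\mathcal P$ be the set of inclusion-minimal non-intents of size at most $\ell$. A connection \emph{moves} $P\in\mathcal P$ if $\g(P)$ is a non-intent different from $P$.

\begin{lemma}\label{le:move}
If the conditions of Lemma~\ref{le:typical} hold, then every admissible connection moves at most $n^{(4\varepsilon+o(1))\lambda}$ members of $\mathcal P$.
\end{lemma}
\begin{proof}
Let $P$ be moved and put $Q=\g(P)$. Then $\f(Q)\subseteq P$, and $Q\nsubseteq P$ by the minimality of $P$. We construct a set $K\subseteq P$ for which there are few possibilities, and then show that it is almost all of $P$.

Start with $F=\emptyset$. While some $y\in Q$ has $|\f(y)\setminus\f(F)|>s$, add it to $F$. In the end $|F|\le\ell/s$. Put $K_0=\f(F)$. For a set $K_i$, write
\[
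Y_i=\{y\in Y;\ |\f(y)\setminus K_i|\le s-i\},
\]
so that $Q\subseteq Y_0$. For $i=0,\dots,s-1$, choose a maximal family of pairwise disjoint non-empty sets of the form $\f(y)\setminus K_i$ with $y\in Y_i$, in a way that depends only on $i$ and $K_i$. If it has at least $r$ members, stop with $K=K_i$. Otherwise, let $Z_i$ be its union and put $K_{i+1}=K_i\cup(P\cap Z_i)$. For $y\in Q$, the set $\f(y)\setminus K_i$ lies in $P$ and is empty or meets $Z_i$. Therefore $Q\subseteq Y_{i+1}$. If we never stop, put $K=K_s$. Since $|Z_i|\le rs$, the number of possibilities for $K$ is at most
\[
(n+1)^{\ell/s}(rs+1)^{\ell s}\le n^{(2\varepsilon+o(1))\lambda}.
\]

Suppose that $|K|\le(1-\varepsilon)\lambda-s$. If we never stopped, then $\f(Q)\subseteq K\subseteq P$, so $Q=\g(K)$. By Lemma~\ref{le:typical}\,(i), $K$ is an intent, and hence so is $Q$, a contradiction.

If we stopped, we have a frame with $D_i=\f(y_i)\setminus K$. Take $y\in Q\setminus P$. The set $A=K\cup\f(y)\subseteq P$ does not contain $y$ and has size at most $(1-\varepsilon)\lambda$. So at least $r$ objects $x$ satisfy $A\subseteq I_x$ and $y\notin I_x$. For each of them, $\g(I_x)$ is an intent containing $y$. It is therefore an intersection of at most $3\lambda$ rows, none of which is $I_x$. Since $K\subseteq I_x$, we have $y_i\in\g(I_x)$ iff $D_i\subseteq I_x$. All these objects are thus accidental, contrary to Lemma~\ref{le:typical}\,(iv).

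Hence $|P\setminus K|\le2\varepsilon\lambda+s+1$, and the bound follows.
\end{proof}

\begin{theorem}\label{th:random}
Fix $p\in(0,1)$ and $\delta>0$. With probability tending to $1$, the random two-valued $n\times n$ context $I$ of density $p$ satisfies
\[
n^{(1-\delta)\log_{1/p}n}\le\sigma(I)\le\beta(I)\le n^{(1+\delta)\log_{1/p}n}.
\]
\end{theorem}
\begin{proof}
Take $\varepsilon<\delta/5$ and assume the conditions of Lemma~\ref{le:typical}. Every $\ell$-element non-intent contains a member of $\mathcal P$, and these members have more than $(1-\varepsilon)\lambda$ elements. Thus
\[
|\mathcal P|\ge\tfrac12\tbinom n\ell(n+1)^{-2\varepsilon\lambda-1}=n^{(1-\varepsilon-o(1))\lambda}.
\]
Let $\langle\Gamma,\Sigma\rangle$ be a description. By Lemma~\ref{le:path}, each $P\in\mathcal P$ violates a rule in $\Sigma$ or is moved by a connection in $\Gamma$. If $P$ violates a true rule $A\I B$, then $A$ is a non-intent contained in $P$, so $A=P$. Each rule therefore accounts for at most one $P$, and Lemma~\ref{le:move} gives $|\Gamma|+|\Sigma|\ge n^{(1-5\varepsilon-o(1))\lambda}$.

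The upper bound is a routine count of intents. At most $2(n+1)^\lambda$ of them have fewer than $\lambda$ attributes or are shared by fewer than $\lambda$ objects. The others give distinct all-one $a\times b$ submatrices with $a,b\ge\lambda$. For given $a$ and $b$, the expected number of these is at most $n^{a+b-ab/\lambda}\le n^\lambda$. So there are at most $n^{\lambda+3}$ intents with probability tending to $1$. Take the rule $\emptyset\I\cl\emptyset$ and the rules $M\cup\{y\}\I\cl{M\cup\{y\}}$ for all intents $M$ and all $y\in Y$. A non-intent $N\supseteq\cl\emptyset$ violates the rule given by a maximal intent $M\subseteq N$ and any $y\in N\setminus M$. Hence $\beta(I)\le n^{\lambda+4}+1$.
\end{proof}

\section{Descriptions in the Worst Case}\label{sec:worst}

We now construct hard tables over an arbitrary finite $\mathbf L$. A target attribute will follow from each solution of a random system of clauses. The proof of Theorem~\ref{th:sqrt} shows that this alone is not enough, because connections can pass between solutions and much larger sets. We therefore add attributes, called guards, which obstruct such passages.

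\subsection{Construction of the Context}

Fix a large integer $b$ and put $k=\lfloor(n-1)/(b+1)\rfloor$. Split $Y$ into a set $W$ made of $k$ \emph{blocks} of size $b$, one \emph{target} $z$, and the remaining attributes, called \emph{guards}. Assign a block to each guard so that every block has a guard. An $\mathbf L$-set is \emph{plain} if it vanishes outside $W$.

A \emph{test} is an element of $T=W\times(L\setminus\{1\})$. Put $\tau=|T|=bk(q-1)$, and write $\mu(A)=|A|/\tau$ for $A\subseteq T$. The set of tests \emph{passed} by $M\in L^Y$ is
\[
\ts M=\{\langle u,a\rangle\in T;\ M(u)\nleq a\}.
\]
The map $M\mapsto\ts M$ preserves unions, and $\ts M$ determines $M$ on $W$.

There are $q^b$ patterns of degrees on a block, and the number of tests they pass takes at most $bq$ values. Fix a value $h$ attained by at least $q^b/(bq)$ patterns. For large $b$ there is more than one such pattern, so
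\[
\theta=\frac h{b(q-1)}\quad\text{satisfies}\quad0<\theta<1.
\]
A pattern is \emph{light} if it passes at most $h$ tests, and \emph{heavy} otherwise.

A \emph{clause} is a $w$-tuple of tests. A set of tests \emph{hits} a clause if it contains one of its entries, and \emph{misses} it otherwise. We use an indexed family of $m$ \emph{red} and $m$ \emph{blue} clauses. The context has the following rows, all unspecified values being $1$:
\begin{itemize}
\item for each test $t=\langle u,a\rangle$, a row $R_t$ with value $a$ at $u$;
\item for each guard $v$ and each light pattern $N$ on its block, a row $R_{v,N}$ which equals $N$ on the block and $0$ at $v$;
\item for each clause $c$, a row $R_c$ which agrees on $W$ with the intersection of the rows $R_t$ over the entries $t$ of $c$, and has value $0$ at $z$. If $c$ is red, then $R_c$ also has value $0$ at all guards.
\end{itemize}
The rows $R_t$ ensure that $\cl M$ agrees with $M$ on $W$. Outside $W$, intents take only the values $0$ and $1$. A plain $M$ is contained in $R_c$ iff $\ts M$ misses $c$.

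A \emph{solution} is a plain $\mathbf L$-set $P$ such that $P$ is light on all blocks and $\ts P$ hits all $2m$ clauses. Every solution satisfies
\begin{equation}\label{eq:sol}
\mu(\ts P)\le\theta,\qquad\cl P=P\cup\{z\}\ne P.
\end{equation}
The \emph{distance} between solutions $P$ and $Q$ is $\mu(\ts P\mathbin\triangle\ts Q)$.

Fix $\eta>0$ with $\eta<\min(\theta,1-\theta,1/20)$ and $H(10\eta)<1/8$. Put
\[
\alpha=H(10\eta),\qquad s=\lceil2/\eta\rceil,\qquad\omega=(1-\theta)^w,\qquad m=\lceil\alpha\tau/\omega\rceil.
\]
The constants are chosen in the order $b,\eta,w$, and then $n\to\infty$. In particular, there are $O(n)$ rows. We repeatedly use the fact that at most $2^{\alpha\tau}$ sets of tests have measure at most $10\eta$.

A solution is \emph{isolated} if no solution lies at a distance in $(5\eta,10\eta]$ from it. A \emph{sparse map} $\rho$ assigns to each test a set of at most $s$ tests. We write $\rho(c)$ for the union of $\rho(t)$ over the entries $t$ of $c$. A clause $c$ of the family is \emph{$\rho$-accidental} if
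\begin{enumerate}
\item[(a)] two of its entries lie in $\rho(c')$ for some other clause $c'$ of the family, or
\item[(b)] one of its later entries lies in $\rho(t)$, where $t$ is its first entry.
\end{enumerate}

\begin{lemma}\label{le:clauses}
If $w$ is a sufficiently large constant, then for all large $n$ the clauses can be chosen so that the following hold:
\begin{enumerate}
\item[(i)] Let $\rho$ be a sparse map, and let $A,A'\subseteq T$ be disjoint with $\mu(A)\le\theta-\eta$ and $\mu(A')\ge\eta$. Then each color has a clause which is missed by $A$, has its first entry in $A'$, and is not $\rho$-accidental.
\item[(ii)] If $\mu(U)\ge\theta+\eta$, then at most $\tau/s^4$ clauses have at most $s^2$ distinct entries in $U$.
\item[(iii)] There are at least $(q^b/(bq))^k\,2^{-4\alpha\tau-4}$ isolated solutions.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all entries of all clauses independently and uniformly from $T$.

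(i) For given $A,A'$ and a given color, the expected number of clauses which are missed by $A$ and start in $A'$ is at least
\[
m\eta(1-\theta+\eta)^w\ge\alpha\eta(1+\eta)^w\tau.
\]
For large $w$, this exceeds $8(s+1)\tau$. By the Chernoff bound, there are at least $4(s+1)\tau$ such clauses for all choices of $A$, $A'$, and the color, except with probability $2\cdot3^\tau\exp(-(s+1)\tau)$.

It remains to show that fewer than $4(s+1)\tau$ clauses are $\rho$-accidental, for every $\rho$. Otherwise, $(s+1)\tau$ clauses satisfy (b) or $3(s+1)\tau$ clauses satisfy (a). In the second case, Tur\'an's theorem gives a set $J$ of $(s+1)\tau$ clauses which satisfy (a) with $c'\notin J$. Fix $\rho$ and a set $J$ of $(s+1)\tau$ indices, and expose the clauses outside $J$. Independently, each clause in $J$ satisfies (b), or (a) with $c'\notin J$, with probability at most
\[
ws/\tau+2mw^2(sw/\tau)^2=O(1/\tau).
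\]
There are at most $(\tau+1)^{s\tau}4^m$ choices of $\rho$ and $J$, so the total probability is at most $2^{O(\tau)}\tau^{-\tau}$.

(ii) For given $U$, the expected number of such clauses is at most
\[
2m\bigl(w^2/\tau+w^{s^2}(1-\theta-\eta)^{w-s^2}\bigr)\le\gamma_w\tau+O(1),
\]
where $\gamma_w\to0$ as $w\to\infty$. The term $w^2/\tau$ accounts for repeated entries. For large $w$, the Chernoff bound shows that the number exceeds $\tau/s^4$ with probability at most $4^{-\tau}$. There are at most $2^\tau$ sets $U$. Altogether, (i) and (ii) fail with probability $O(2^{-\tau})$.

(iii) Take $w$ so large that $\omega\le1/2$ and $(1-\eta)^w\le1/2$. Call a plain $P$ \emph{full} if it passes exactly $h$ tests on each block. There are at least $(q^b/(bq))^k$ full sets. A full $P$ is a solution with probability $(1-\omega)^{2m}\ge4^{-2m\omega}\ge2^{-4\alpha\tau-2}$. Condition on this event; the clauses remain independent.

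Let $\mu(A)\le\theta$ and $5\eta<\mu(A\mathbin\triangle\ts P)\le10\eta$. Since $\mu(\ts P)=\theta$, we have $\mu(\ts P\setminus A)>\eta$. Each clause is therefore missed by $A$ with conditional probability at least
\[
(1-\mu(A))^w-(1-\mu(A\cup\ts P))^w\ge\omega\bigl(1-(1-\eta)^w\bigr)\ge\omega/2.
\]
So some such $A$ hits all clauses with conditional probability at most $2^{\alpha\tau}\exp(-\alpha\tau)\le1/2$.

Hence the expected fraction of full sets which are isolated solutions is at least $2^{-4\alpha\tau-3}$. With probability at least $2^{-4\alpha\tau-4}$, the fraction is then at least $2^{-4\alpha\tau-4}$. Since $4\alpha<1/2$, this probability exceeds the failure probability of (i) and (ii).
\end{proof}

From now on, the clauses are as in Lemma~\ref{le:clauses}. Part (i) with $A'=T\setminus A$ shows:
\begin{equation}\label{eq:large}
\text{if $A\subseteq T$ hits all clauses of one color, then $\mu(A)>\theta-\eta$.}
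\end{equation}

\subsection{Admissible Connections and the Lower Bound}

A solution $P$ is a \emph{jump} of a connection if $\g(P)$ is neither an intent nor a solution within distance $5\eta$ of $P$. The following assertion is the core of the argument.

\begin{lemma}\label{le:jump}
For large $n$, every admissible connection has at most $2^{4\alpha\tau}$ jumps.
\end{lemma}
\begin{proof}
For $u\in W$, let $Q_u$ denote the $\mathbf L$-set with value $Q(u)$ at $u$ and $0$ elsewhere.

\smallskip\noindent\emph{Step 1: Fingerprints.}
Let $P$ be a jump and $Q=\g(P)$, so that $\f(Q)\subseteq P$. As $Q$ is a non-intent, there is $y\notin W$ with $Q(y)\ne1=\cl Q(y)$. By \eqref{eq:cont} and \eqref{eq:sol}, we have $\f(y)\subseteq P\cup\{z\}$. On the other hand, $\f(y)\nsubseteq P$. Hence $\f(y)$ is nonzero at $z$.

Let $F$ agree with $Q$ on the following attributes and vanish elsewhere:
\begin{itemize}
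\item the target $z$;
\item one guard at which $Q$ is nonzero, if there is one;
\item one block on which $Q$ is heavy, if there is one;
\item the attribute $y$ and its block, if $y$ is a guard.
\end{itemize}
Then, while some $u\in W$ satisfies $|\ts{\f(Q_u)}\setminus\ts{\f(F)}|>s$, replace $F$ by $F\cup Q_u$. This happens at most $\tau/s$ times. Call the resulting pair $\langle y,F\rangle$ the \emph{fingerprint} of $P$.

The initial $F$ involves at most $2b+3$ attributes, and there are $\tau$ possible nonzero sets $Q_u$. So there are at most $n^{O(1)}2^{\alpha\tau}$ fingerprints. It suffices to show that a non-empty class $\mathcal P$ of jumps with the same fingerprint has at most $2^{2\alpha\tau}$ members. Put
\[
A_0=\ts{\f(F)}\cup\ts{\f(y)},\qquad U=\textstyle\bigcup_{P\in\mathcal P}\ts{\g(P)}.
\]
We have $A_0\subseteq\ts P$ for all $P\in\mathcal P$. If $\mu(A_0)>\theta-2\eta$, then $|\mathcal P|\le2^{\alpha\tau}$ by \eqref{eq:sol}. So assume $\mu(A_0)\le\theta-2\eta$.

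\smallskip\noindent\emph{Step 2: A map on clauses.}
Let $c$ be a clause missed by $A_0$. Then $\f(F)\subseteq R_c$, since $\f(F)$ is plain. Also $\f(y)\nsubseteq R_c$, since $\f(y)$ is nonzero at $z$. Thus the intent $\g(R_c)$ contains $F$ but not $\{y\}$. Fix a row $R\supseteq\g(R_c)$ with $R(y)=0$.

Let $P\in\mathcal P$ and $Q=\g(P)$. Then $F\subseteq R$, whereas $Q\nsubseteq R$ because $\cl Q(y)=1$. The row $R$ cannot be of the form $R_{y,N}$, for then $F$ would agree with $Q$ wherever $R$ differs from $1$. Hence $R=R_{\pi(c)}$ for a clause $\pi(c)$, and
\begin{equation}\label{eq:pi}
F\subseteq\g(R_c)\subseteq R_{\pi(c)},\qquad R_{\pi(c)}(y)=0.
\end{equation}
By the choice of $F$, it follows that $Q(z)=0$, and that $Q$ is plain if $\pi(c)$ is red. So outside $W$, the set $Q$ lies below every clause row of the color of $\pi(c)$. None of these rows contains $Q$, since all of them vanish at $y$. Therefore
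\begin{equation}\label{eq:hits}
\ts Q\text{ hits all clauses of the color of }\pi(c).
\end{equation}
By \eqref{eq:large}, some clause is missed by $A_0$. Hence \eqref{eq:hits} and \eqref{eq:large} give $\mu(\ts Q)>\theta-\eta$.

For any clauses $c$ and $c'$, we also have:
\begin{equation}\label{eq:pull}
\text{if $\g(R_c)\subseteq R_{c'}$ and $\langle u,a\rangle\in\ts Q$ is an entry of $c'$, then $\ts{\f(Q_u)}$ hits $c$.}
\end{equation}
Indeed, $Q_u\nsubseteq\g(R_c)$ gives $\f(Q_u)\nsubseteq R_c$, and $\f(Q_u)\subseteq P$ is plain.

Suppose $\mu(U)<\theta+\eta$. Then $\mu(U\setminus\ts Q)<2\eta$, so there are at most $2^{\alpha\tau}$ possibilities for $\ts Q$. Each determines the set $A_0\cup\bigcup_{u\in W}\ts{\f(Q_u)}\subseteq\ts P$, which hits all clauses by \eqref{eq:pi}--\eqref{eq:pull}. By \eqref{eq:sol} and \eqref{eq:large}, this leaves at most $2^{\alpha\tau}$ possibilities for $P$. Thus $|\mathcal P|\le2^{2\alpha\tau}$.

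In the rest of the proof we assume $\mu(U)\ge\theta+\eta$, fix $P\in\mathcal P$ and $Q=\g(P)$, and reach a contradiction by showing that $P$ is not a jump.

\smallskip\noindent\emph{Step 3: Clauses fixed by the map.}
For each test $t=\langle u,a\rangle\in U$, choose $P'\in\mathcal P$ such that $Q'=\g(P')$ passes $t$, taking $P'=P$ whenever possible. Put $\rho(t)=\ts{\f(Q'_u)}\setminus A_0$. For $t\notin U$, put $\rho(t)=\emptyset$. By the construction of the fingerprint, $\rho$ is a sparse map.

Call a clause \emph{thin} if it has at most $s^2$ distinct entries in $U$. Let $A$ be the union of the following sets:
\begin{itemize}
\item $A_0$;
\item the set of tests which lie in $\rho(t)$ for more than $s^2$ tests $t$;
\item the union of $\rho(c')$ over all thin clauses $c'$.
\end{itemize}
The second set has at most $\tau/s$ elements. So does the third, by Lemma~\ref{le:clauses}\,(ii). Hence $\mu(A\setminus A_0)\le\eta$ and $\mu(A)\le\theta-\eta$.

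Call a clause \emph{regular} if it is missed by $A$ and is not $\rho$-accidental. We claim:
\begin{equation}\label{eq:fix}
\text{if $c$ is regular, $\g(R_c)\subseteq R_{c'}$, and $\ts Q$ hits $c'$, then $c'=c$.}
\end{equation}
By \eqref{eq:pull}, applied to the sets $Q'$, the set $\rho(t)$ hits $c$ for every entry $t\in U$ of $c'$. There is such an entry and $A$ misses $c$, so $c'$ is not thin. Thus there are more than $s^2$ such tests $t$, whereas each entry of $c$ lies in at most $s^2$ sets $\rho(t)$. Therefore two entries of $c$ lie in $\rho(c')$. As $c$ is not $\rho$-accidental, $c'=c$.

By \eqref{eq:pi}, \eqref{eq:hits}, and \eqref{eq:fix}, we have $\pi(c)=c$ for every regular $c$. Lemma~\ref{le:clauses}\,(i) provides a regular red clause $c_1$ and a regular blue clause $c_2$. Since $R_{c_2}(y)=0$, we get $y=z$. Since $\pi(c_1)$ is red, $Q$ is plain. By \eqref{eq:hits}, $\ts Q$ hits all clauses of both colors.

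\smallskip\noindent\emph{Step 4: The role of the guards.}
Suppose that $Q$ is heavy on some block. Then $F$ is heavy on some block; let $v$ be a guard of that block. Every row which contains $F$ and vanishes at $v$ is a red clause row. These rows vanish at $z$, so $\{v\}\subseteq\cl{F\cup\{z\}}$. By \eqref{eq:cont} and $y=z$,
\[
\f(v)\subseteq\cl{\f(F)\cup\f(z)}\subseteq P\cup\{z\}.
\]
Hence $\f(v)$ vanishes at all guards. As closure does not change the values on $W$, we also have $\ts{\f(v)}\subseteq A_0$.

Now $\g(R_{c_1})\subseteq R_{c_1}$ vanishes at $v$, so $\f(v)\nsubseteq R_{c_1}$. Since $A_0$ misses $c_1$, this is possible only if $\f(v)$ is nonzero at $z$. But then $\f(v)\nsubseteq R_{c_2}$. The intent $\g(R_{c_2})$ thus contains $F$ but not $\{v\}$, and so it lies in a red clause row. This contradicts \eqref{eq:fix}, because $c_2$ is blue. Therefore $Q$ is a solution.

\smallskip\noindent\emph{Step 5: The distance.}
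Put $A'=\ts Q\setminus(\ts P\cup A)$ and suppose $\mu(A')\ge\eta$. Lemma~\ref{le:clauses}\,(i) gives a regular clause $c$ whose first entry $t$ is in $A'$. Since $\pi(c)=c$, the set $\rho(t)$ hits $c$ by \eqref{eq:pull}. As $Q$ passes $t$, we have $\rho(t)\subseteq\ts P$, and so $t\notin\rho(t)$. A later entry of $c$ then lies in $\rho(t)$, which contradicts the regularity of $c$.

So $\mu(A')<\eta$, and $A_0\subseteq\ts P$ yields $\mu(\ts Q\setminus\ts P)<2\eta$. Since $\mu(\ts P)\le\theta<\mu(\ts Q)+\eta$, we get $\mu(\ts P\setminus\ts Q)<3\eta$. Thus $Q$ is a solution within distance $5\eta$ of $P$, and $P$ is not a jump.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:worst}
Let $\mathbf L$ be a finite lattice with $q\ge2$ elements and let $\varepsilon\in(0,1)$. There is a constant $C$ such that, for all sufficiently large $n$, some $\mathbf L$-context $I$ with $n$ attributes and at most $Cn$ objects satisfies
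\[
\sigma(I)\ge q^{(1-\varepsilon)n}.
\]
\end{theorem}
\begin{proof}
Let $\langle\Gamma,\Sigma\rangle$ be a description of the context constructed above. Call a solution an \emph{exit} if it is a jump of a connection in $\Gamma$ or violates a rule in $\Sigma$.

Suppose that a solution $M$ violates a true rule $D\I E$. Then $D\subseteq M$ is plain, $E\subseteq\cl D\subseteq M\cup\{z\}$, and $E\nsubseteq M$. Hence $\cl D(z)=1$, so $\ts D$ hits all clauses. By \eqref{eq:sol} and \eqref{eq:large}, the rule is violated by at most $2^{\alpha\tau}$ solutions. Together with Lemma~\ref{le:jump}, this shows that there are at most $(|\Gamma|+|\Sigma|)2^{4\alpha\tau}$ exits.

Every isolated solution $P$ is within distance $5\eta$ of an exit. To see this, take the sequence $P=M_0,\dots,M_j$ from Lemma~\ref{le:path}. Let $i$ be the largest index such that $M_0,\dots,M_i$ are all solutions within distance $5\eta$ of $P$. If $i=j$, then $M_i$ violates a rule. If $i<j$ and $M_i$ were not an exit, then the non-intent $M_{i+1}$ would be a solution within distance $10\eta$ of $P$. Since $P$ is isolated, it would be within distance $5\eta$, contrary to the choice of $i$.

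Each exit is within distance $5\eta$ of at most $2^{\alpha\tau}$ solutions. Lemma~\ref{le:clauses}\,(iii) therefore gives
\begin{equation}\label{eq:final}
|\Gamma|+|\Sigma|\ge\bigl(q^b/(bq)\bigr)^k\,2^{-9\alpha\tau-4}.
\end{equation}
Choose $b$ with $(b-\log_q(bq))/(b+1)>1-\varepsilon/2$, and then $\eta$ with $9\alpha q<\varepsilon/2$. Since $k=n/(b+1)-O(1)$ and $\tau\le qn$, the right-hand side of \eqref{eq:final} is at least $q^{(1-\varepsilon)n}$ for large $n$.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

The examples below show that a large ordinary base does not by itself make a table hard to describe. Both are two-valued.

\begin{example}
Kuznetsov's context~\cite{Kuz} has the attributes $z,u_1,u'_1,\dots,u_k,u'_k$ and, for each $i$, the rows $Y\setminus\{u_i\}$, $Y\setminus\{u'_i\}$, and $Y\setminus\{z,u_i,u'_i\}$. Its minimal non-intents are the $2^k$ sets which select one attribute from each pair, and $\beta(I)=2^k$. Consider the connections induced by the transposition of $u_1$ and $u'_1$ and by the cyclic rotation of the pairs. Both permute the rows, so they are admissible. Their compositions map $\{u_1,\dots,u_k\}$ onto each of the $2^k$ sets. With the rule $\{u_1,\dots,u_k\}\I\{z\}$, we get $\sigma(I)\le3$.
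\end{example}

\begin{example}
Take the context from Theorem~\ref{th:worst} for $q=2$ and delete the columns of the guards. The solutions remain non-intents, and each true rule is still violated by at most $2^{\alpha\tau}$ of them. By Lemma~\ref{le:clauses}\,(iii), the ordinary base still has at least $2^{(1-\varepsilon)n}$ rules. However, only $z$ can now be inferred, and Theorem~\ref{th:sqrt} gives a description of size $2^{O(\sqrt n\log n)}$. So the guards, which make up only about a $1/(b+1)$ fraction of the attributes, cannot be omitted from the construction.
\end{example}

\section{Conclusion}

A parameterization can reduce any base to one rule, and for some tables it shortens the whole description drastically. Over every nontrivial finite lattice of degrees, however, the worst-case exponential rate is the same with and without parameterizations, and it is approached by tables with linearly many objects. For random square two-valued tables of fixed density, the leading term of the exponent is also the same. Our hard tables are obtained probabilistically. We leave open whether they can be constructed explicitly, and whether the exponent $\sqrt m$ in Theorem~\ref{th:sqrt} is optimal.

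\end{document}
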